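\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\ftype}{f_{\textsc{Type}}}
\newcommand{\fargs}{f_{\textsc{Args}}}

\title{On the hardness of reentrancy-free semantic parsing:\\
a direct proof from satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Petit and Corro that MAP inference in
graph-based reentrancy-free semantic parsing is NP-hard.
It has two advantages over the existing argument:
(1) it starts from satisfiability, with no intermediate graph problem and no gadget;
(2) it needs no arc weights and no predicate with more than one argument.
The clauses of a formula are used as words and its literals as types, so that
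building a well-typed parse amounts to sorting a consistent choice of literals.
We also derive the NP-hardness of latent anchoring directly from satisfiability.
\end{abstract}

\section{Introduction}

A semantic parser maps a sentence to a program that expresses its meaning.
In the graph-based parser of \citet{petit2023}, some of the words receive a
predicate or an entity, and dependencies assemble them into a well-typed program.
Their main theoretical result is that finding the best such structure,
\emph{i.e.}\ MAP inference, is NP-hard.
They obtain the same conclusion for latent anchoring, where the program is given
and only its alignment with the sentence is sought.

Their proof of the main result reduces from the maximum not-necessarily-spanning
arborescence problem \citep{rao2002,duhamel2008}.
This is the parsing problem with tags and valencies removed, so the reason for
hardness stays in the cited work.
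The proof also treats the root differently from the definition of the problem,
and the adjustment is mentioned but not carried out.

The shortest alternative we know of is to transfer the Hamiltonian path reduction
that \citet{groschwitz2018} gave for a related parser, and that \citet{petit2023}
use for anchoring.
With one entity and one unary predicate, parses are simple paths through the
words, and arc weights can encode any graph.
This takes a few lines, but the work again lies in the cited result.
\citet{karp1972} reaches Hamiltonicity from satisfiability (SAT) through clique
and vertex cover.
The textbook reduction builds a gadget for each variable, and must rule out paths
that jump between gadgets through a clause vertex \citep[Section~7.5]{sipser2013}.

We show that this layer can be dropped: a reduction about as long as the final
step of these arguments can start from SAT itself.
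Types are what make this possible.
A clause vertex on a Hamiltonian path does not record which literal it serves,
whereas a word can carry that literal as its type.
The underlying encoding of assignments is known from automata theory
\citep{fernau2017}, see Section~\ref{sec:related}.

This note contributes the following:
\begin{itemize}
  \item We prove that MAP inference is NP-hard, for the problem exactly as
  defined, using only the Cook--Levin theorem;
  \item The same proof shows that hardness persists without arc weights, a case
  in which anchoring takes polynomial time;
  \item We give a direct reduction from SAT for latent anchoring as well.
\end{itemize}

\section{Graph-based semantic parsing}

We first recall the model of \citet{petit2023}.

\medskip\noindent\textbf{Notations and definitions.}
An arborescence is a rooted tree whose arcs point away from the root.
The literals over Boolean variables $x_1,\dots,x_k$ are the $x_i$ and the
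$\neg x_i$, and we call $x_i$ and $\neg x_i$ opposite.
A clause is a non-empty set of literals.
SAT asks, given clauses $C_1,\dots,C_m$ with $m\geq 1$, whether some truth
assignment makes at least one literal of each clause true.
The Cook--Levin theorem states that SAT is NP-complete
\citep{cook1971,levin1973}.

\subsection{Semantic grammar and AST}

A semantic grammar $\langle E,T,\ftype,\fargs\rangle$ has a finite set of tags $E$
and a finite set of types $T$.
A tag $e$ has type $\ftype(e)\in T$ and expects $\fargs(e,t)\in\mathbb N$
arguments of each type $t$.
Tags that expect no argument are entities, and the others are predicates.

An abstract syntax tree (AST) is an arborescence with a tag on each vertex.
It is well-formed if, for all $e$ and $t$, every vertex tagged $e$ has exactly
$\fargs(e,t)$ children whose tag has type $t$.

\subsection{Problem reduction and complexity}

The graph of a sentence $w_1\dots w_n$ has a root $0$ and, for each word $w_i$,
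a cluster of vertices $V_i=\{(i,e)\mid e\in E\}$.
Arcs go from $0$ to all other vertices, and in both directions between any two
vertices of distinct clusters.
Every vertex and every arc has a weight.
We call \emph{parse} an arborescence in this graph, rooted at $0$, such that:
\begin{enumerate}
  \item it contains at most one vertex of each cluster;
  \item exactly one of its arcs leaves $0$;
  \item removing $0$ leaves a well-formed AST, where $(i,e)$ is tagged $e$.
\end{enumerate}
In other words, a parse is a well-formed AST whose vertices are placed on distinct
words, in any order, and whose root is attached to $0$.
Its weight is the total weight of its vertices and arcs.

MAP inference takes a grammar, a sentence and weights, and returns a parse of
maximum weight.\footnote{The grammar is part of the input, as in the original
proof, where its size grows with the sentence. Hardness for a fixed grammar is
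obtained at the end of Appendix~\ref{app:proofs}.}
\citet{petit2023} name it the maximum generalized valency-constrained
not-necessarily-spanning arborescence (MGVCNNSA) problem.
The following statement contains their Theorem~1.

\begin{theorem}\label{th:map}
MAP inference (MGVCNNSA) is NP-hard, even if each predicate has a single argument,
vertex weights are in $\{0,1\}$ and arc weights are zero.
\end{theorem}

\noindent Appendix~\ref{app:proofs} gives the proof, which is illustrated in
Figure~\ref{fig:example}.
It rests on one observation: when literals are partially ordered by the index of
their variable, a list of literals can be sorted iff no two of them are opposite.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex]
  \node[anchor=east] at (-1.3,0)   {words};
  \node[anchor=east] at (-1.3,0.7) {types};
  \node at (0,0)   {$x_1\vee x_2$};
  \node at (2.6,0) {$\neg x_1\vee\neg x_2$};
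  \node at (5.2,0) {$\neg x_2\vee x_3$};
  \node at (7.8,0) {$x_2\vee\neg x_3$};
  \node (a) at (0,0.7)   {$x_2$};
  \node (b) at (2.6,0.7) {$\neg x_1$};
  \node (c) at (5.2,0.7) {$x_3$};
  \node (d) at (7.8,0.7) {$x_2$};
  \node (r) at (2.6,2.0) {$0$};
  \draw[->] (r) -- (b);
  \draw[->] (b.120) to[bend right=25] (a.50);
  \draw[->] (a.100) to[bend left=50]  (d.80);
  \draw[->] (d.130) to[bend right=25] (c.60);
\end{tikzpicture}
\caption{A formula with four clauses, read as a four-word sentence, and a parse of
weight~4. Each clause is typed by one of its literals. The path visits the types
in the order $\neg x_1\preceq x_2\preceq x_2\preceq x_3$, and making these
literals true satisfies the formula.}
\label{fig:example}
\end{figure}

\section{Latent anchoring}

In weakly-supervised training, a well-formed AST is supplied with the sentence.
An anchoring of this AST is a parse obtained by placing its vertices on distinct
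words, and latent anchoring asks for one of maximum weight.
The following statement contains Theorem~2 of \citet{petit2023}.

\begin{theorem}\label{th:anchor}
Latent anchoring is NP-hard, even if the grammar has one type and two tags, arc
weights are in $\{0,1\}$ and vertex weights are zero.
\end{theorem}

\noindent This is also proved in Appendix~\ref{app:proofs}.
The proof of Theorem~\ref{th:map} does not depend on it.

Note that, without arc weights, latent anchoring is an assignment problem between
AST vertices and words, which is solvable in polynomial time \citep{kuhn1955}.
Theorem~\ref{th:map} therefore shows that choosing the program is hard even when
anchoring it is easy.
The Hamiltonian path reduction cannot show this, since its grammar generates only
one AST of each size.

\section{Related work}
\label{sec:related}

\textbf{Hardness of dependency parsing.}
\citet{neuhaus1997}, adapting \citet{barton1985}, reduced vertex cover to
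recognition for dependency grammars with free word order.
Our proof of Theorem~\ref{th:anchor} shares with theirs the idea of bounding the
size of a cover through valencies, with spare words filling the unused slots.
Reductions from Hamiltonian path were given by \citet{mcdonald2007} for spanning
arborescences with arity constraints, by \citet[Appendix~A]{groschwitz2018} for
well-typed AM dependency trees, and by \citet{petit2023} for latent anchoring.
If the hardness of Hamiltonian path is taken for granted, such a reduction is at
least as brief as ours.
What we save is the proof of that hardness.

\medskip\noindent\textbf{Encodings of satisfiability.}
Representing an assignment by a path that meets the variables in order is a
classical device, found for instance in the reduction to Hamiltonian path
\citep{sipser2013}.
The construction closest to our proof of Theorem~\ref{th:map} is that of
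\citet[Theorem~54 of the arXiv version]{fernau2017} for jumping finite automata,
which may read their input in any order.
There, letters are clauses, and each literal has a state whose loops consume the
clauses it satisfies.
Our proof can be read as a transposition of this encoding to semantic grammars,
with types for states and unary predicates for transitions.
We claim no novelty for the encoding, but we are not aware of an earlier use of it
for this parsing problem.
Finally, the clauses $\{x_i,\neg x_i\}$ added in the proof of
Theorem~\ref{th:anchor} come from the folklore reduction of SAT to hitting set.

\section{Conclusion}

We proved the NP-hardness of both inference problems of reentrancy-free
graph-based semantic parsing directly from SAT.
For MAP inference, the sentence is the formula itself and the only combinatorial
step is sorting.
The proof shows that type constraints suffice to make the problem hard, so that
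simplifying the arc scoring model, or even removing it, does not restore
tractability for arbitrary grammars.

\begin{thebibliography}{99}

\bibitem[Barton(1985)]{barton1985}
G.~Edward Barton, Jr. 1985.
On the complexity of ID/LP parsing.
\emph{Computational Linguistics}, 11(4):205--218.

\bibitem[Cook(1971)]{cook1971}
Stephen~A. Cook. 1971.
The complexity of theorem-proving procedures.
In \emph{Proceedings of STOC}, pages 151--158.

\bibitem[Duhamel et~al.(2008)]{duhamel2008}
Christophe Duhamel, Luis Gouveia, Pedro Moura, and Mauricio Souza. 2008.
Models and heuristics for a minimum arborescence problem.
\emph{Networks}, 51(1):34--47.

\bibitem[Fernau et~al.(2017)]{fernau2017}
Henning Fernau, Meenakshi Paramasivan, Markus~L. Schmid, and Vojt\v{e}ch Vorel. 2017.
Characterization and complexity results on jumping finite automata.
\emph{Theoretical Computer Science}, 679:31--52. arXiv:1512.00482.

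\bibitem[Groschwitz et~al.(2018)]{groschwitz2018}
Jonas Groschwitz, Matthias Lindemann, Meaghan Fowlie, Mark Johnson, and Alexander
Koller. 2018.
AMR dependency parsing with a typed semantic algebra.
In \emph{Proceedings of ACL}. arXiv:1805.11465.

\bibitem[Karp(1972)]{karp1972}
Richard~M. Karp. 1972.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press.

\bibitem[Kuhn(1955)]{kuhn1955}
Harold~W. Kuhn. 1955.
The Hungarian method for the assignment problem.
\emph{Naval Research Logistics Quarterly}, 2:83--97.

\bibitem[Levin(1973)]{levin1973}
Leonid~A. Levin. 1973.
Universal sequential search problems.
\emph{Problems of Information Transmission}, 9(3):265--266.

\bibitem[McDonald and Satta(2007)]{mcdonald2007}
Ryan McDonald and Giorgio Satta. 2007.
On the complexity of non-projective data-driven dependency parsing.
In \emph{Proceedings of IWPT}, pages 121--132.

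\bibitem[Neuhaus and Br\"oker(1997)]{neuhaus1997}
Peter Neuhaus and Norbert Br\"oker. 1997.
The complexity of recognition of linguistically adequate dependency grammars.
In \emph{Proceedings of ACL-EACL}, pages 337--343.

\bibitem[Petit and Corro(2023)]{petit2023}
Alban Petit and Caio Corro. 2023.
On graph-based reentrancy-free semantic parsing.
\emph{Transactions of the Association for Computational Linguistics}, 11.
arXiv:2302.07679.

\bibitem[Rao and Sridharan(2002)]{rao2002}
V.~Venkata Rao and R.~Sridharan. 2002.
Minimum-weight rooted not-necessarily-spanning arborescence problem.
\emph{Networks}, 39(2):77--87.

\bibitem[Sipser(2013)]{sipser2013}
Michael Sipser. 2013.
\emph{Introduction to the Theory of Computation}, third edition. Cengage Learning.

\bibitem[Tovey(1984)]{tovey1984}
Craig~A. Tovey. 1984.
A simplified NP-complete satisfiability problem.
\emph{Discrete Applied Mathematics}, 8:85--89.

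\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{th:map}]
Let $C_1,\dots,C_m$ be a SAT instance over $x_1,\dots,x_k$.
For literals $\ell$ and $\ell'$, write $\ell\preceq\ell'$ if $\ell=\ell'$ or if the
variable of $\ell$ has a smaller index than that of $\ell'$.
This is a partial order, in which two literals are incomparable iff they are
opposite.

The types are the literals.
The tags of type $\ell$ are one entity and, for each $\ell'\succeq\ell$, one
predicate with a single argument, of type $\ell'$.
The sentence is $C_1\dots C_m$.
Vertex $(j,e)$ has weight $1$ if $\ftype(e)\in C_j$, and all other weights are $0$.
This instance is built in polynomial time, and no parse has weight above $m$.
We show that weight $m$ is reached iff the formula is satisfiable.

Given a satisfying assignment, pick a true literal in each clause.
No two picks are opposite, so the clauses can be listed with their picks in order,
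$\ell_1\preceq\dots\preceq\ell_m$.
Link the words into a path from $0$ following this list.
For $j<m$, tag the $j$-th with the predicate of type $\ell_j$ that expects
$\ell_{j+1}$, and tag the last with the entity of type $\ell_m$.
This is a parse of weight $m$.

Conversely, in a parse of weight $m$, every clause is typed by one of its own
literals.
As predicates are unary, the AST is a path, and its types are non-decreasing for
$\preceq$.
Hence no two of them are opposite, and making them all true satisfies the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:anchor}]
Take a SAT instance over $x_1,\dots,x_k$ and add the $k$ clauses
$\{x_i,\neg x_i\}$, which does not affect satisfiability.
Let $m$ be the resulting number of clauses and let $d=m+2$, so that
\begin{equation}\label{eq:d}
  kd+1\geq 2k+m
  \quad\text{and}\quad
  \text{each literal lies in at most $d-1$ clauses.}
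\end{equation}

The grammar has one type, one entity and one predicate with $d$ arguments.
The AST is a path of $k$ predicates whose other argument slots are filled by
entities.
It has $kd+1$ vertices, and each predicate has at least $d-1$ children that are
leaves.
The sentence also has $kd+1$ words: the $2k$ literals, the $m$ clauses, and fillers.
An arc has weight $1$ if it goes from the cluster of a literal to the cluster of a
clause containing it, and all other weights are $0$.
This instance is built in polynomial time.
As a parse enters each cluster at most once, its weight is at most $m$.
We show that some anchoring has weight $m$ iff the formula is satisfiable.

Given a satisfying assignment, place the predicates on the $k$ true literals.
For each clause, pick a true literal in it and place on the clause an unused leaf
child of the predicate on that literal.
There are enough leaves by~\eqref{eq:d}.
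Placing the remaining leaves on the remaining words gives an anchoring of
weight $m$.

Conversely, in an anchoring of weight $m$, every clause is a child of one of its
literals.
The literals that carry a predicate therefore meet every clause, and there are at
most $k$ of them.
Since they meet each of the $k$ clauses $\{x_i,\neg x_i\}$, there is exactly one
per variable, so they form a satisfying assignment.
\end{proof}

Note that the last paragraph applies to every parse of this sentence: an AST with
$r$ predicates occupies $rd+1$ words, so $r\leq k$.
The second construction thus also proves that MAP inference is NP-hard with one
type and two tags.
Its grammar can moreover be fixed, at the price of one more citation.
SAT remains NP-hard when each variable occurs in at most four clauses
\citep{tovey1984}.
With the added clauses, each variable then occurs in at most five, so $m\leq 5k$
and \eqref{eq:d} holds for $d=7$.
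Since the argument uses the value of $d$ only through~\eqref{eq:d}, both problems
are NP-hard for this single grammar.

\end{document}
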